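# Node Counting Can Need Exponential Time to Cover a Bounded-Degree Tree, However Ties Are Broken

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Node Counting, the graph-traversal method that always steps to a least visited neighbor. The best published lower bound on undirected graphs with $n$ nodes is $\Omega(n^{\sqrt n})$, and it uses unbounded degrees and a specially chosen tie-breaking rule. We construct trees, with degrees bounded by a large constant, on which *every* execution needs $2^{\Omega(n)}$ moves to visit all nodes. Consequently, the worst-case complexity of Node Counting on undirected graphs is $2^{\Theta(n)}$ for every deterministic or randomized tie-breaking rule that does not know the location of the goal. We also show that, for every such rule, the base of the upper bound $O(n\Delta^d)$ is asymptotically optimal as $\Delta\to\infty$. Here $\Delta$ is the maximum degree and $d$ is the largest goal distance.

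## 1 Introduction

Node Counting explores a graph by keeping a visit counter at each node and stepping to a neighbor whose counter is smallest. It appears in reinforcement learning [Thrun, 1992], terrain coverage by ant robots [Koenig et al., 2001], and token circulation in networks [Malpani et al., 2005]. Two close relatives need only polynomially many moves on undirected graphs: Learning Real-Time A\* [Korf, 1990], and the method that keeps the counters on the edges [Cooper et al., 2011].

Node Counting has no such guarantee. Szymanski and Koenig [1998] proved a lower bound of $\Omega(n^{\sqrt{(1/6-\epsilon)n}})$ on trees and outlined an extension to $\Omega(n^{\sqrt n})$; see also [Koenig and Szymanski, 1999; Koenig et al., 2001]. Akash et al. [2017] described a related caterpillar and gave the upper bound $O(n\Delta^d)$, with $d$ the diameter. Koenig [2010] pointed out that the known hard graphs have unbounded degree. Moreover, these lower bounds prescribe how ties are resolved. They leave open whether random or carefully designed tie-breaking makes Node Counting efficient.

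We show that it does not. For every sufficiently large $\Delta$ and every $d\ge 8$, we construct a tree with maximum degree $\Delta$, depth $d-1$ and at most $\Delta^5d$ nodes on which every execution makes at least

$$(\Delta-\Delta^{7/8})^{d-6}$$

moves before it visits a second neighbor of the start node (Theorem 1). For fixed $\Delta$, this is $2^{\Omega(n)}$. It follows that, for every tie-breaking rule that does not know the goal, the worst-case complexity is $2^{\Theta(n)}$. More precisely, it is $\min(\Delta,n/d)^{\Theta(d)}$ whenever $d\ge8$ and both $\Delta$ and $n/d$ are sufficiently large (Theorem 2).

From [Szymanski and Koenig, 1998] we take the idea of a path whose nodes use attached leaves to multiply visit counts, with one additional round trip for every two nodes of the path. Our upper bounds use the shortest-path argument of [Akash et al., 2017]. The new ingredient is a subtree that behaves like a leaf only after a delay, which lets us cancel the effect of the ties.

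All graphs are finite, connected, undirected and simple. Figure 1 shows the method. A *move* is one execution of Steps 3 and 4, and an *execution* is any sequence of moves that the method permits. If there is no goal, an execution continues forever.

> 1. Set $u(v):=0$ for all nodes $v$, and set $s:=s_{start}$.
> 2. Stop if $s$ is the goal.
> 3. Choose a neighbor $s'$ of $s$ that minimizes $u(s')$.
> 4. Increase $u(s)$ by one, set $s:=s'$, and return to Step 2.

**Figure 1:** Node Counting on an undirected graph

A *tie-breaking rule* makes the choices in Step 3. It may use randomness, the entire graph, the start node and the history of the execution, but not the location of the goal. This restriction is necessary for a lower bound on the time to reach the goal, since a rule that knows the goal can follow a shortest path of unvisited nodes. Theorem 1 concerns all executions and needs no such restriction.

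## 2 Complexity of Node Counting with Arbitrary Tie-Breaking

We first explain the idea of the construction. Suppose a node on a path has $K$ leaves. When Node Counting departs from this node to a path neighbor with value $z$, the node's own value is roughly $Kz$. At the first departure, however, $z=0$, and the ties can produce any value from $1$ to $K+1$. Later multiplications preserve this relative uncertainty, which is as large as the gain from one multiplication. We therefore replace the leaves by subtrees that are entered once and then avoided until $z$ reaches a threshold. All possible first values then produce essentially the same second value, and multiplication starts only afterwards.

Throughout, $\Delta\ge\Delta_0$, where $\Delta_0$ is a sufficiently large absolute integer constant. All constants hidden in asymptotic notation are absolute, and $\log$ has base two. Let

$$m=\lfloor\Delta^{1/7}\rfloor,\qquad Q=\Delta-1,\qquad K=\Delta-5m^6,\qquad \lambda=\frac{m+3}{m+1}.$$

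Then $m^7\le\Delta\le2m^7$ and $\Delta/2\le K\le Q$. For $1\le i\le 2m$, let

$$k_i=K+im^5,\qquad M_i=k_i-m^4,\qquad P_i=m^9(m+1)\lambda^{-i},$$

$$p_i=\begin{cases}\lceil m^5\lambda^{-i}\rceil&\text{for odd } i,\\ 2&\text{for even } i.\end{cases}$$

Since $1\le\lambda^i\le e^4$, we have $P_i=\Theta(m^{10})$, and $p_i=\Theta(m^5)$ for odd $i$.

The tree is rooted at the start node and is shown in Figure 2. A *hub* is a node with $Q$ children, all of them leaves. A *delay node* with *delay* $M$ is a node with $M$ children, all of them hubs.

The start node has $\Delta$ children, called *gates*. Below each gate hang $Q$ identical *chains*. A chain consists of a path of *spine nodes* $v_1,\dots,v_N$, where $N\ge3$ and $v_1$ is a child of the gate, together with the following subtrees. The *type* of $v_a$ is the number $i\in\{1,\dots,2m\}$ with $i\equiv a\pmod{2m}$. A spine node of type $i$ has $k_i$ *side children*:

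- $p_i$ *fast* delay nodes, with delay $M_i$;
- $K-p_i$ *slow* delay nodes, with delay $Q$;
- $im^5$ hubs.

```
start --- gate --- v_1 --- ... --- v_a --- ... --- v_N
                                  / | \
                              fast slow hubs
                               |    |     |
                              hubs hubs leaves
                               |    |
                            leaves leaves
```

**Figure 2:** One gate, one of its chains, and the side children of one spine node

The maximum degree of the tree is $\Delta$. Spine nodes have degree at most $D=\Delta-3m^6+2$, and

$$Q\ge(1+1/m)D. \tag{1}$$

The *level* of a move from $v$ to $w$ is the value of $u(w)$ when the move is made. All neighbors of $v$ then have at least this value. The *index* of the move is the value of $u(v)$ just after it, so the $j$-th move out of $v$ has index $j$. Since $u$-values never decrease, the levels of successive moves out of $v$ are nondecreasing. The levels of successive moves from $v$ to a fixed neighbor are strictly increasing.

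**Lemma 1** *The following statements hold for every execution.*

*(a) In any graph, a move out of $v$ with level $z$ has index at most $\deg(v)(z+1)$.*

*(b) In any tree, the crossings of an edge alternate in direction. The first has level zero, and the level of each later crossing equals the index of the preceding one.*

*(c) A move from a hub to its parent with level $z$ has index greater than $Qz$. Hence, if a move from the parent to the hub has index $j$, then the next such move has level greater than $Qj$.*

**Proof:** In (a), all moves out of $v$ up to the given one have levels in $\{0,\dots,z\}$, and each neighbor receives at most one of them per level. In (b), after a move from $v$ to $w$, Node Counting can reach $v$ again only by moving from $w$ to $v$, and $u(v)$ is unchanged until then. In (c), each of the $Q$ leaves has value at least $z$, so the hub has already moved to each of them at least $z$ times. The last statement follows from (b). ∎

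We now fix an execution without a goal, and a chain that it enters and later leaves. The *excursion* consists of the moves after the first entry into $v_1$, up to and including the first move from $v_1$ back to the gate. Lemmas 2 to 6 concern only the moves of this excursion. All nodes of the chain have value zero when it begins.

**Lemma 2** *Let $b$ be a delay node with delay $M$ and parent $v$. Consider a move out of $v$ with level $z\ge1$ and index $x$, and let $r$ be the number of earlier moves from $v$ to $b$. Then*

$$\max(1,\,z-M-E(x))\;\le\; r\;\le\;\max(1,\,z-M+1),$$

*where $E(x)=\min(x/Q,\; m\Delta\log x)$.*

**Proof:** Since $u(b)\ge z\ge1$, we have $r\ge1$. The first return from $b$ to $v$ had positive level, so all $M$ hubs of $b$ were visited before it. If $r\ge2$, the $r$-th move from $v$ to $b$ therefore had level at least $(r-1)+M$. This level is at most $z$, which proves the upper bound.

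Call a move from $b$ to a previously visited hub a *repeat*, and let $h$ be the number of repeats so far. Then $z\le u(b)=r+M+h$, so it suffices to show that $h\le E(x)$.

Consider a repeat with index $j'$, and let $j$ be the index of the preceding move from $b$ to the same hub. The level of the repeat is at most the value of $u(v)$ at that time. By Lemma 1(c), this value satisfies

$$Qj<u(v)<x.$$

Different repeats give different positive integers $j$. Thus $h\le x/Q$.

At the time of the repeat, $u(v)$ is the index of the most recent move out of $v$. That move went to $b$ and had level at most $j'-1$. Lemma 1(a) gives $u(v)\le Dj'$, and therefore $j'\ge(1+1/m)j$ by (1). Suppose one hub receives $h'\ge1$ repeats. The number $j$ belonging to the last of them is at least $(1+1/m)^{h'-1}$, so

$$x>Q(1+1/m)^{h'-1}\ge(1+1/m)^{h'}\ge2^{h'/m}.$$

Hence $h'\le m\log x$. Summing over the hubs of $b$ gives $h\le m\Delta\log x$. ∎

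At high levels, every spine node behaves like a node with $K$ leaves.

**Lemma 3** *If a move out of a spine node has level $z\ge2\Delta$ and index $x$, then $x\ge2z$ and*

$$x=Kz\left(1+O\!\left(\frac{m^8\log z}{z}\right)\right).$$

**Proof:** Let $v$ be the spine node. It has $K$ delay nodes, all with delay at most $Q$. Lemma 2 gives $x\ge K(z-Q-x/Q)$. Since $K\le Q\le z/2$, we obtain $2x\ge Kz/2$, and thus $x\ge2z$. This proves the first statement for all spine nodes.

By Lemma 1(a), $x\le\Delta(z+1)\le z^2$. Using the other bound on $E(x)$ in Lemma 2, we get

$$x\ge K(z-Q-2m\Delta\log z).$$

For the upper bound, Lemma 2 shows that at most $Kz$ earlier moves out of $v$ went to delay nodes. None went to the gate, because such a move ends the excursion. Let $w$ be a hub or spine node adjacent to $v$. At most $2\Delta$ moves from $v$ to $w$ have level below $2\Delta$. If one has level $\ell\ge2\Delta$, then the next has level at least $2\ell$, by the first statement and Lemma 1(b,c). So at most $\log z$ of them have level in $[2\Delta,z]$. Therefore

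$$x\le Kz+\Delta(2\Delta+\log z)+1.$$

The two bounds imply the claim, since $\Delta\le2K$ and $\Delta\le 2m^7$. ∎

We next consider low levels. A *spine move* is a move from a spine node to a spine node or to the gate. For $1\le a<N$, *spine edge* $a$ joins $v_a$ to $v_{a+1}$, and its type is that of $v_a$. For a given spine edge, let $z_0=0$, and let $z_t$ be the index of its $t$-th crossing. By Lemma 1(b), this crossing has level $z_{t-1}$. It leaves $v_a$ for odd $t$ and $v_{a+1}$ for even $t$. Statements about $z_t$ apply whenever the $t$-th crossing occurs during the excursion.

**Lemma 4** *Consider a spine move with level $z$ and index $x$ out of a node of type $i$.*

*(a) If $1\le z\le M_i$, then $x=k_i+O(1)$.*

*(b) If $M_i\le z\le M_i+2m^5$, then*

$$x=\begin{cases}p_i(z-M_i)+O(m^8)&\text{for odd } i,\\ k_i+2(z-M_i)+O(1)&\text{for even } i.\end{cases}$$

**Proof:** At any level $z\ge1$, every side child has been entered at least once. Applying Lemma 2 to the fast delay nodes gives

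$$x\ge k_i+p_i\max(0,\;z-M_i-1-x/Q). \tag{2}$$

If $i$ is odd and $z\ge k_i+m^5$, then (2) yields $2x\ge x(1+p_i/Q)\ge p_im^5=\Theta(m^{10})$. Thus

$$x\ge2\Delta\qquad\text{if $i$ is odd and } z\ge k_i+m^5. \tag{3}$$

We claim that $z_t\ge2\Delta$ for all $t\ge4$ on every spine edge. By Lemma 3, it suffices to show that $z_3\ge2\Delta$ or $z_4\ge2\Delta$. Let $j$ be the type of the edge. Since $z_t\ge1$ for $t\ge1$, inequality (2) applies to every crossing after the first. There are three cases.

1. *$j$ is odd.* Then $z_2\ge k_{j+1}=k_j+m^5$, and (3) gives $z_3\ge2\Delta$.

2. *$j$ is even and $j<2m$.* Again $z_2\ge k_{j+1}$. Either $z_3>Q$, or (2) gives $z_3\ge k_j+2(m^5+m^4-2)$. In both cases $z_3\ge k_{j+1}+m^5$, and (3) gives $z_4\ge2\Delta$.

3. *$j=2m$.* The other endpoint has type $1$. Since $z_3\ge k_{2m}\ge k_1+m^5$, (3) gives $z_4\ge2\Delta$.

Hence only the first four crossings of a spine edge, two in each direction, can have level at most $Q$. Each spine node therefore makes at most four spine moves with level at most $Q$.

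In both (a) and (b), we have $1\le z<Q$. Each slow delay node has then been entered from the spine node exactly once, by Lemma 2. The same holds for each side child that is a hub, by Lemma 1(c). The upper bound of Lemma 2 for the fast delay nodes now gives

$$x\le k_i+4+p_i\max(0,\,z-M_i). \tag{4}$$

Part (a) follows from (2) and (4). In part (b), these inequalities give

$$x=k_i+p_i(z-M_i)+O\big(p_i(1+x/Q)\big).$$

For even $i$, (4) shows that $x=O(\Delta)$, so the error is $O(1)$. For odd $i$, it shows that $x=O(m^{10})$, so both the error and $k_i$ are $O(m^8)$. ∎

We can now determine the values $z_t$, up to a small relative error, independently of the ties. Let $t_i=3$ for odd $i$ and $t_i=4$ for even $i$.

**Lemma 5** *On a spine edge of type $i<2m$, we have $z_t<Q$ for $t<t_i$, and*

$$\lambda^{-1/3}P_iK^{t-t_i}\le z_t\le\lambda^{1/3}P_iK^{t-t_i}\qquad\text{for } t\ge t_i.$$

**Proof:** By Lemma 1(a), $1\le z_1\le k_i+2\le M_{i+1}$. Whatever the value of $z_1$, Lemma 4(a) gives

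$$z_2=k_{i+1}+O(1)=M_i+m^4(m+1)+O(1).$$

If $i$ is odd, Lemma 4(b) gives

$$z_3=p_im^4(m+1)+O(m^8)=P_i+O(m^8).$$

If $i$ is even, two applications of Lemma 4(b) give

$$z_3=k_i+2m^4(m+1)+O(1)=M_{i+1}+m^4(m+3)+O(1),$$

$$z_4=p_{i+1}m^4(m+3)+O(m^8)=P_i+O(m^8),$$

where the last equality uses $m+3=\lambda(m+1)$. In both cases $z_t<Q$ for $t<t_i$, and $z_{t_i}=P_i(1+O(m^{-2}))\ge2\Delta$.

Lemma 3 applies to all later crossings. Its first statement gives $z_{t_i+j}=\Omega(2^jm^{10})$ for $j\ge0$. Its second statement then gives, for every $t\ge t_i$,

$$\left|\ln\frac{z_t}{P_iK^{t-t_i}}\right|=O\!\left(\frac1{m^2}+\sum_{j\ge0}\frac{m^8(j+\log m)}{2^jm^{10}}\right)=O\!\left(\frac{\log m}{m^2}\right).$$

Since $\ln\lambda\ge1/m$, this is at most $\frac13\ln\lambda$ when $\Delta_0$ is large enough. ∎

The numbers $P_i$ decrease by a factor $\lambda$ from one type to the next, which exceeds the uncertainty left by Lemma 5. This forces the number of crossings to grow along the spine.

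**Lemma 6** *If the move by which the gate first enters the chain has index at least $Q$, then the excursion has at least $K^{(1-2/m)(N-1)}$ moves.*

**Proof:** The last move out of a visited spine node goes to its parent and has positive level, so all its children have been visited. Hence all spine nodes are visited, and spine edge $a$ is crossed a positive even number $T_a$ of times.

Let $X_a$ be the level of the last move out of $v_a$. By Lemma 1(b), $X_1\ge Q$. On spine edge $a$, we have

$$z_{T_a}\ge X_a\qquad\text{and}\qquad X_{a+1}=z_{T_a-1}. \tag{5}$$

The inequality holds because $u(v_{a+1})=z_{T_a}$ at the last move out of $v_a$. The equality holds because the last move out of $v_{a+1}$ is crossing number $T_a$.

For an edge $a$ of type $i<2m$, let $f_a=T_a-t_i$. Since $T_a$ is even, $f_a$ has the same parity as $i$. Lemma 5 and (5) give the following implications, where $f$ is any nonnegative integer:

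$$X_a>\lambda^{1/3}P_iK^f\;\Longrightarrow\; f_a>f, \tag{6}$$

$$f_a\ge1\;\Longrightarrow\; X_{a+1}\ge\lambda^{-1/3}P_iK^{f_a-1}. \tag{7}$$

We show by induction that

$$f_a\ge(2m-4)q+i\qquad\text{for } a=2mq+i<N,\quad q\ge0,\quad 1\le i<2m. \tag{8}$$

For $a=1$, we have $z_{T_1}\ge Q$, so $T_1\ge3$ by Lemma 5. As $T_1$ is even, $f_1\ge1$. Assume now that (8) holds for $a$, and consider the next edge of type less than $2m$, if there is one.

*Case 1: $i<2m-1$.* By (7), $X_{a+1}\ge\lambda^{2/3}P_{i+1}K^{f_a-1}$. By (6), $f_{a+1}\ge f_a$. These two numbers have different parities, so $f_{a+1}\ge f_a+1$.

*Case 2: $i=2m-1$.* Edge $a+1$ has type $2m$ and edge $a+2$ has type $1$. By (5), the last crossing of edge $a+1$ has level $X_{a+2}\ge1$ and index at least $X_{a+1}$. Lemma 1(a) gives $X_{a+1}\le2\Delta X_{a+2}\le4KX_{a+2}$. Using (7) and $P_{2m-1}\ge e^{-4}P_1$, we obtain

$$X_{a+2}\ge\frac{\lambda^{-1/3}}{4e^4}P_1K^{f_a-2}>\lambda^{1/3}P_1K^{f_a-3}.$$

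Since $f_a\ge2m-1\ge3$, implication (6) applies and gives

$$f_{a+2}\ge f_a-2\ge(2m-4)(q+1)+1.$$

This proves (8), and in particular $f_a\ge(1-2/m)a$. Choose $a\in\{N-2,N-1\}$ of type $i<2m$. The number of moves out of $v_{a+1}$ alone is

$$z_{T_a}\ge\lambda^{-1/3}P_iK^{f_a}\ge K^{f_a+1}\ge K^{(1-2/m)(N-1)}.$$

∎

The gates ensure that the hypothesis of Lemma 6 is met.

**Theorem 1** *There is a constant $\Delta_0$ such that, for all integers $\Delta\ge\Delta_0$ and $d\ge8$, there is a tree with the following properties. It has maximum degree $\Delta$ and at most $\Delta^5d$ nodes. Its start node has $\Delta$ neighbors and is within distance $d-1$ of every node. Every execution of Node Counting without a goal makes at least*

$$(\Delta-\Delta^{7/8})^{d-6}$$

*moves before it visits a second neighbor of the start node.*

**Proof:** Take the tree above with $N=d-5$. Its depth is $N+4=d-1$. The subtree of a hub has $\Delta$ nodes, and that of a delay node has at most $\Delta^2$. A spine node together with the subtrees of its side children has at most $\Delta^3$ nodes. The total is at most $1+\Delta+\Delta QN\Delta^3\le\Delta^5d$.

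The first move enters a gate. To visit another gate, Node Counting must move from this one back to the start node. This move has positive level, so all $Q$ chains of the gate have been entered and left before it. The first entries into these chains are $Q$ different moves out of the gate, so one of them has index at least $Q$. By Lemma 6, the excursion that follows has at least $K^{(1-2/m)(d-6)}$ moves. Finally,

$$K^{1-2/m}\ge\Delta\left(1-\frac5m\right)\left(1-\frac{2\ln\Delta}{m}\right)=\Delta-O(\Delta^{6/7}\log\Delta)\ge\Delta-\Delta^{7/8}.$$

∎

We now turn to the time needed to reach a goal. For a tie-breaking rule $R$, let $C_R(n,\Delta,d)$ be the largest expected number of moves over all graphs with at most $n$ nodes and degrees at most $\Delta$, all start nodes, and all goals that are within distance $d$ of every node.

**Theorem 2** *Let $R$ be any deterministic or randomized tie-breaking rule that does not know the goal, and let $\Delta\ge\Delta_0$.*

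*(a) If $d\ge8$ and $n\ge\Delta^5d$, then $(\Delta-\Delta^{7/8})^{d-7}\le C_R(n,\Delta,d)\le2n\Delta^d$.*

*(b) If $d\ge8$ and $n\ge\Delta_0^5d$, then $C_R(n,\Delta,d)=\min(\Delta,n/d)^{\Theta(d)}$.*

*(c) If $n\ge8\Delta_0^5$, then $C_R(n,\Delta,n)=2^{\Theta(n)}$.*

*The hidden constants are absolute. All lower bounds hold on trees in which the goal is adjacent to the start node.*

**Proof:** *Part 1: Lower bounds.* In the tree of Theorem 1, some gate is entered by the first move with probability at most $1/\Delta$. Make it the goal. It is within distance $d$ of every node. With probability at least $1-1/\Delta$, Node Counting first enters a different gate and then needs at least $(\Delta-\Delta^{7/8})^{d-6}$ moves. This proves the lower bound in (a).

For (b), let $\mu=\min(\Delta,n/d)$ and apply (a) with $\Delta'=\min(\Delta,\lfloor(n/d)^{1/5}\rfloor)\ge\Delta_0$. Since $\mu\ge\Delta_0$ is large, $\Delta'-(\Delta')^{7/8}\ge\mu^{1/6}$. Also $d-7\ge d/8$, so $C_R(n,\Delta,d)\ge\mu^{d/48}$. For (c), apply (a) with degree $\Delta_0$ and $d=\lfloor n/\Delta_0^5\rfloor$.

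*Part 2: Upper bounds.* In all three cases $d\le n$, taking $d=n$ in (c). Consider any time during any execution. Let $w_0,\dots,w_j$ be a shortest path from the goal $w_0$ to another node, so $1\le j\le d$. We have $u(w_0)=0$. Every move out of $w_i$ so far had level at most $u(w_{i-1})$, so Lemma 1(a) gives

$$u(w_i)\le\deg(w_i)\,(u(w_{i-1})+1). \tag{9}$$

Thus $u(w_j)\le\Delta+\dots+\Delta^j\le2\Delta^d$. The number of moves is the sum of all $u$-values, which proves (a). The graph has at most $2\Delta^d$ nodes, so the number of moves is also at most $4\Delta^{2d}$.

Every node is equal or adjacent to at most three nodes of a shortest path. Hence $\sum_i(\deg(w_i)+1)\le3n$. By (9) and the inequality of arithmetic and geometric means,

$$u(w_j)\le\prod_{i=1}^j(\deg(w_i)+1)\le(3n/j)^j\le(3n/d)^d,$$

because $(3n/j)^j$ increases with $j$ for $j\le n$. So there are at most $n(3n/d)^d$ moves. For $d=n$, this is $n3^n$, which proves (c). In (b), we have $n/d\ge3$ and hence $n\le(n/d)^d$, so there are at most $(n/d)^{3d}$ moves. Together with the bound $4\Delta^{2d}$, this proves (b). ∎

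## 3 Conclusion

No way of breaking ties lets Node Counting cover all undirected graphs in subexponential time, even if the graphs are restricted to trees whose degrees are bounded by a large constant. The same holds for reaching a goal whose location is unknown. For $\Delta\ge\Delta_0$, Theorem 2(a) also excludes every upper bound of the form $n^{O(1)}c^d$ with $c<\Delta-\Delta^{7/8}$. Tie-breaking can thus reduce the base $\Delta$ by at most a lower-order term.

We have not computed $\Delta_0$. The value required by our estimates is very large, and the constant in the lower bound $2^{\Omega(n)}$ is correspondingly small. The construction uses large degrees in an essential way, since a delay of $M$ is produced by $M$ children. We do not know the smallest degree bound for which trees can force exponential cover time on every execution, and in particular whether it is three.
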